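# Convergence of Newton's Recursive Estimate under Misspecification: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's recursive algorithm fits a mixture model in one pass through the data. A theorem of Martin and Tokdar [6] says that, for iid data that need not follow the model, the Kullback–Leibler divergence of the fitted mixture from the true density converges almost surely to its infimum. We give a short proof that uses no martingale convergence theorem, no compactness and no minimizer. Two of the original four conditions suffice: the weights are square-summable but not summable, and the likelihood ratios of the kernel have uniformly bounded second moments. The infimum is over mixing densities that vanish wherever the initial guess does, and hence over the whole model if that guess is positive. The key step is to compare each iterate with the best density seen so far.

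## 1 Introduction

A mixture model is rarely exactly right, so it matters what an estimate does when the model is wrong. Let $(\mathcal X,\nu)$ and $(\Theta,\mu)$ be $\sigma$-finite measure spaces, and let $p(x|\theta)$ be a jointly measurable family of probability densities on $\mathcal X$. Write $\mathbb F$ for the probability densities on $\Theta$. The model $\mathbb M_\Theta$ consists of the mixtures

$$m_\varphi(x)=\int p(x|\theta)\varphi(\theta)\,d\mu(\theta),\qquad \varphi\in\mathbb F .$$

The observations $X_1,X_2,\ldots$ are iid with a density $m$, possibly outside $\mathbb M_\Theta$. Newton [8] fits the model as follows.

**Recursive Algorithm.** Given $f_0\in\mathbb F$ and constants $w_n\in(0,1)$, write $m_n=m_{f_n}$ and set

$$f_n(\theta)=(1-w_n)f_{n-1}(\theta)+w_n\frac{p(X_n|\theta)f_{n-1}(\theta)}{m_{n-1}(X_n)},\qquad n\ge1. \tag{1.1}$$

Let $K(g,h)=\int g\log(g/h)$ be the Kullback–Leibler (KL) divergence between densities on either space. The main theorem of Martin and Tokdar [6, Theorem 3.5] asserts that

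$$K(m,m_n)\to K(m,\mathbb M_\Theta):=\inf_{\varphi\in\mathbb F}K(m,m_\varphi)\quad\text{a.s.} \tag{1.2}$$

under four conditions, whose labels we keep.

- **A1.** $\sum_n w_n=\infty$ and $\sum_n w_n^2<\infty$.
- **A2.** $\mathbb F$ is compact in the weak topology.
- **A3.** For $\nu$-a.e. $x$, the function $p(x|\cdot)$ is bounded and continuous.
- **A4.** For some $B<\infty$ and all $\theta,\theta'$, $\ \int\{p(x|\theta)/p(x|\theta')\}^2\,m(x)\,d\nu(x)\le B$.

For the ratios in A4 to be defined, each $p(\cdot|\theta)$ is understood to be positive $m$-a.e. By Fubini's theorem, each $m_\varphi$ is then positive and finite $m$-a.e. Statement (1.2) also tacitly requires $f_0$ to have large enough support; see Remark 3.3.

For a correct model, consistency was proved by Ghosh and Tokdar [3] with finite $\Theta$, and by Tokdar, Martin and Ghosh [12] more generally. The latter proof expands a KL divergence on each of $\Theta$ and $\mathcal X$ and applies martingale convergence to both. For an incorrect model, [6] expands $K(m,m_n)$ and builds a supermartingale from it. The limit is then identified by means of a KL projection, a description of the zeros of the drift, weak continuity of the drift, and compactness. Later treatments by Martin and Tokdar [7], Dixit and Martin [2], and Lin and Tokdar [4] rely on the almost-supermartingale theorem of Robbins and Siegmund [10].

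Our proof makes one expansion, on $\Theta$, and uses only A1 and A4. We track the divergence between the current iterate and a comparison density, and replace the comparison density by the iterate whenever the iterate fits at least as well. A replacement resets the divergence to zero, so it costs nothing. It also makes every term of the resulting telescoping bound nonnegative, so a bound in expectation gives almost sure summability at once.

Several ingredients are borrowed. Telescoping $K(\varphi,f_n)$ for a fixed $\varphi$ comes from [3, 12]; see also [7]. For finite $\Theta$, Orseau, Lattimore and Legg [9] study the same recursion under the name Soft-Bayes. They write it in the form (3.1) and compare it with arbitrary fixed mixtures. Comparison with earlier iterates is familiar in stochastic optimization, for example from Shamir and Zhang [11]. Our last step is a version of a lemma on sequences used by Alber, Iusem and Solodov [1], which we prove in place. The contribution here is to apply the best-so-far comparison to (1.1), which removes the whole analysis of the drift on $\mathcal X$.

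Section 2 records two simple consequences of A4, and Section 3 proves the theorem. Section 4 adapts the proof to a weaker moment condition for particular weights. Section 5 compares it with the original argument.

## 2 The Kullback–Leibler infimum

Put $\kappa(\varphi)=K(m,m_\varphi)$ and

$$\mathbb F_0=\{\varphi\in\mathbb F:\varphi=0\ \ \mu\text{-a.e. on }\{f_0=0\}\},\qquad \kappa_*=\inf_{\varphi\in\mathbb F_0}\kappa(\varphi).$$

If $f_0>0$ $\mu$-a.e., then $\mathbb F_0=\mathbb F$ and $\kappa_*=K(m,\mathbb M_\Theta)$.

Convexity of $t^{-2}$ gives $m_\psi^{-2}\le\int p(\cdot|\theta')^{-2}\psi(\theta')\,d\mu(\theta')$. Thus A4 implies

$$\int\Big\{\frac{p(x|\theta)}{m_\psi(x)}\Big\}^2m(x)\,d\nu(x)\le B\qquad\text{for all }\theta\in\Theta,\ \psi\in\mathbb F. \tag{2.1}$$

In particular, $\kappa(\psi)\le\kappa(\varphi)+\int(m_\varphi/m_\psi)\,m\,d\nu\le\kappa(\varphi)+\sqrt B$. So under A4, $\kappa$ is finite either everywhere on $\mathbb F$ or nowhere.

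**Lemma 2.1.** *If $\kappa$ is finite, then $\kappa_*=\inf\{\kappa(\varphi):\varphi\in\mathbb F_0,\ K(\varphi,f_0)<\infty\}$.*

*Proof.* Given $\varphi\in\mathbb F_0$, let $\psi_k=\min(\varphi,kf_0)/c_k$, where $c_k\in(0,1]$ is the normalizing constant. Then $K(\psi_k,f_0)\le\log(k/c_k)<\infty$. As $k\to\infty$, we have $c_k\uparrow1$ and $c_km_{\psi_k}\uparrow m_\varphi$. Since $\kappa(\psi_1)<\infty$, monotone convergence gives $\kappa(\psi_k)-\log c_k\downarrow\kappa(\varphi)$. □

## 3 Convergence of the recursive estimate

Set $K_n=K(m,m_n)$, $v_n=w_n/(1-w_n)$ and $r_n(\theta)=p(X_n|\theta)/m_{n-1}(X_n)$. Under A1 we have $w_n\to0$, so $\sum v_n=\infty$ and $\sum v_n^2<\infty$. The recursion becomes

$$f_n=f_{n-1}\,\frac{1+v_nr_n}{1+v_n}. \tag{3.1}$$

Hence $f_n\in\mathbb F_0$ and $m_n\ge m_{n-1}/(1+v_n)$, which give

$$\kappa_*\le K_n\le K_{n-1}+v_n. \tag{3.2}$$

The following lemma is the main step.

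**Lemma 3.1.** *Assume that A4 holds and $\kappa$ is finite. Let $\varphi\in\mathbb F$ satisfy $K(\varphi,f_0)<\infty$, and put $\Delta_n=\max\{K_n-\kappa(\varphi),0\}$. Then*

$$\mathsf E\sum_{n\ge1}v_n\Delta_{n-1}\le K(\varphi,f_0)+\frac B2\sum_{n\ge1}v_n^2. \tag{3.3}$$

*Proof.* Start with $\varphi_{-1}=\varphi$, and for $n\ge0$ define

$$\varphi_n=\begin{cases}f_n&\text{if }K_n\le\kappa(\varphi_{n-1}),\\ \varphi_{n-1}&\text{otherwise,}\end{cases}\qquad\qquad D_n=K(\varphi_n,f_n).$$

Then $\kappa(\varphi_n)\le\min\{K_n,\kappa(\varphi)\}$, and $D_n$ equals either $0$ or $K(\varphi_{n-1},f_n)$. Therefore

$$K_n-\kappa(\varphi_n)\ge\Delta_n\qquad\text{and}\qquad 0\le D_n\le K(\varphi_{n-1},f_n). \tag{3.4}$$

Now use (3.1) and the inequalities $t-t^2/2\le\log(1+t)\le t$, valid for $t\ge0$. For $n\ge1$,

$$\begin{aligned}
D_n&\le D_{n-1}+\log(1+v_n)-\int\log(1+v_nr_n)\,\varphi_{n-1}\,d\mu\\
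&\le D_{n-1}-v_n\Big\{\frac{m_{\varphi_{n-1}}(X_n)}{m_{n-1}(X_n)}-1\Big\}+\frac{v_n^2}{2}\int r_n^2\,\varphi_{n-1}\,d\mu .
\end{aligned}$$

Since $D_0\le K(\varphi,f_0)$, the first line shows inductively that each $D_n$ is a bounded random variable.

Condition on $X_1,\ldots,X_{n-1}$. This fixes $f_{n-1}$ and $\varphi_{n-1}$, while $X_n$ still has density $m$. By $t-1\ge\log t$ and (3.4), the term in braces has conditional mean at least $K_{n-1}-\kappa(\varphi_{n-1})\ge\Delta_{n-1}$. By (2.1), the last integral has conditional mean at most $B$. Consequently

$$v_n\,\mathsf E\Delta_{n-1}\le\mathsf ED_{n-1}-\mathsf ED_n+Bv_n^2/2 .$$

Summing over $n$ and using $D_n\ge0$ gives (3.3). □

**Theorem 3.2.** *Under A1 and A4, $K_n\to\kappa_*$ a.s. In particular, if $f_0>0$ $\mu$-a.e., then $K_n\to K(m,\mathbb M_\Theta)$ a.s.*

*Proof.* If $\kappa\equiv\infty$ there is nothing to prove, so let $\kappa$ be finite. Take $\varphi$ and $\Delta_n$ as in Lemma 3.1. Almost surely $\sum v_n\Delta_{n-1}<\infty$, and then $\liminf\Delta_n=0$ because $\sum v_n=\infty$.

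By (3.2), $0\le\Delta_n\le\Delta_{n-1}+v_n$. Squaring and summing gives

$$\sup_{n\ge N}\Delta_n^2\le\Delta_N^2+\sum_{i>N}\big(2v_i\Delta_{i-1}+v_i^2\big).$$

Let $N\to\infty$ along a subsequence on which $\Delta_N\to0$. The right side tends to zero, so $\limsup K_n\le\kappa(\varphi)$ a.s.

By Lemma 2.1, we can apply this to a sequence of densities $\varphi$ with $\kappa(\varphi)\to\kappa_*$. Thus $\limsup K_n\le\kappa_*$ a.s., while $K_n\ge\kappa_*$ by (3.2). □

**Remark 3.3.** No condition on $f_0$ is listed in [6, Theorem 3.5], but one is needed, as Martin [5, Section 3.3] notes. For example, take $\Theta=\{0,1\}$ with counting measure, $p(\cdot|\theta)=N(\theta,1)$ and $m=N(1,1)$, and let $f_0$ be concentrated at $0$. Then A2–A4 hold and $K(m,\mathbb M_\Theta)=0$, but $K_n=1/2$ for all $n$. Theorem 3.2 finds the limit for every $f_0$. Under A1 and A4 it therefore yields (1.2) in every case in which (1.2) is true.

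The proof of the main theorem is complete. Two corollaries connect it with other formulations. The first lets the infimum range over weak limits of mixing densities, as in [7].

**Corollary 3.4.** *Let $\Theta$ be a metric space with its Borel $\sigma$-algebra, and assume A1, A3 and A4. Then $K_n\to\inf_\Phi K(m,m_\Phi)$ a.s., where $m_\Phi=\int p(\cdot|\theta)\,d\Phi(\theta)$ and $\Phi$ ranges over the probability measures that are weak limits of sequences in $\mathbb F_0$.*

*Proof.* It suffices to show that $\kappa_*\le K(m,m_\Phi)$ whenever $\psi_k\in\mathbb F_0$ and $\psi_k\to\Phi$ weakly. The ratios $u_k=m_\Phi/m_{\psi_k}$ tend to $1$ $m$-a.e. by A3. By Jensen's inequality and (2.1), $\int u_k^2\,m\,d\nu\le B$, so they are uniformly integrable. Hence

$$\kappa_*\le\kappa(\psi_k)\le K(m,m_\Phi)+\int(u_k-1)\,m\,d\nu\to K(m,m_\Phi).\qquad\square$$

The second gives $L_1$ convergence to a KL projection.

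**Corollary 3.5.** *Assume A1 and A4. Suppose that $\kappa(f)=\kappa_*<\infty$ for some $f\in\mathbb F_0$, and that $m_f=0$ $\nu$-a.e. on $\{m=0\}$. Then $m_n\to m_f$ in $L_1(\nu)$ a.s.*

*Proof.* Fix a sample path on which $K_n\to\kappa_*$. Since $(f_n+f)/2\in\mathbb F_0$,

$$\int\log\Big(\frac{m_n+m_f}{2\sqrt{m_nm_f}}\Big)\,m\,d\nu=\frac{K_n+\kappa_*}{2}-\kappa\Big(\frac{f_n+f}{2}\Big)\le\frac{K_n-\kappa_*}{2}\to0 .$$

The logarithm on the left equals $\log\cosh\{\tfrac12\log(m_n/m_f)\}$. So $m_n/m_f\to1$ in probability under $m$, and hence under $m_f$. Bounded convergence gives $\|m_n-m_f\|_1=2\int(1-m_n/m_f)^+\,m_f\,d\nu\to0$. □

## 4 Extension: a weaker moment condition

Dixit and Martin [2] replace A4 by a condition with only $m_0$ in the denominator:

$$B_0:=\sup_\theta\int\{p(x|\theta)/m_0(x)\}^2\,m(x)\,d\nu(x)<\infty. \tag{4.1}$$

They take $\Theta$ compact and $w_n=a/(n+1)$ with $a<2/9$, and they state the limit as an infimum over a weakly closed class. With the limit written as $\kappa_*$, our argument allows any $\Theta$ and any $a<1/2$.

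**Theorem 4.1.** *Suppose that $K(m,m_0)<\infty$, that (4.1) holds, and that $w_n=a/(n+1)$ with $0<a<1/2$. Then $K_n\to\kappa_*$ a.s.*

*Proof.* For some constant $c>0$,

$$m_{n-1}\ge m_0\prod_{i<n}(1-w_i)\ge c\,n^{-a}m_0 .$$

So the recursion is a.s. well defined, and each $K_n$ is finite. Moreover, $r_n(\theta)^2$ has conditional mean at most $B_n=B_0n^{2a}/c^2$ for every $\theta$.

Let $\kappa(\varphi)$ and $K(\varphi,f_0)$ both be finite. The proof of Lemma 3.1 gives (3.3) with $\sum B_nv_n^2$ in place of $B\sum v_n^2$. This series converges because $a<1/2$. The proof of Theorem 3.2 then gives $\limsup K_n\le\kappa(\varphi)$ a.s.

It remains to approximate $\kappa_*$ by such densities. Replace any $\varphi\in\mathbb F_0$ by $(1-\varepsilon)\varphi+\varepsilon f_0$, where $0<\varepsilon<1$. This raises $\kappa$ by at most $-\log(1-\varepsilon)$. The truncations $\psi_k$ of the new density are at least $\varepsilon f_0$, so $\kappa(\psi_k)<\infty$ and the proof of Lemma 2.1 applies. Now let $\varepsilon\downarrow0$ along a sequence. □

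## 5 Discussion

The proof in [6] is organized around the first-order drift of $K_n$. This drift is $-w_nT(f_{n-1})$, where

$$T(\varphi)=\operatorname{Var}_{\theta\sim\varphi}\Big(\int\frac{p(x|\theta)}{m_\varphi(x)}\,m(x)\,d\nu(x)\Big).$$

To identify the limit that way, one must deduce near-optimality from smallness of $T$, which is why continuity and compactness enter. The deduction is delicate. When $\mu$ has atoms, $T$ vanishes at every point mass in $\mathbb F$, whether optimal or not. The description of its zeros in [6, Lemma 3.2] therefore needs a support restriction, and one must also rule out the iterates approaching a non-optimal zero.

In Lemma 3.1, the expected decrease of $D_n$ controls the excess divergence directly, so these questions do not arise. The only property of the path of $K_n$ that we need is (3.2), which holds because each update keeps a fraction $1-w_n$ of the previous estimate.
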